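\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bbox}{\hfill $\Box$\medskip}
\newcommand{\proof}{\noindent {\it Proof:} }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{{\bf\Large Berry--Esseen bounds for bounded negatively associated random variables and the critical covariance exponent 2/3}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be uniformly bounded negatively associated random variables whose sum has variance of order $n$, and suppose that
\[
\max_i\sum_{j\ne i}|\Cov(X_i,X_j)|^p\le M .
\]
If $p<2/3$, the standardized sum is within $O(n^{-1/2})$ of the normal in the Kolmogorov and $L^1$ metrics. The index set needs no order, metric or stationarity. The exponent is sharp: this rate fails at $p=2/3$, and for $2/3\le p<1$ the worst case rate is $n^{1-1/p+o(1)}$. For bounded, negatively associated, second order stationary fields on $\mathbb{Z}^d$ with positive limiting variance, covariance decay $|{\bf k}|^{-\beta}$ with $\beta>d$ guarantees the Berry--Esseen rate exactly when $\beta>3d/2$. The proof uses a concentration inequality for polynomials of bounded negatively associated variables.
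\end{abstract}

\section{Introduction}

The starting point of this work is Wiroonsri's paper \cite{Wi17}, in which the distance from a sum of negatively associated variables to the normal is bounded through their covariances. For real random variables $W$ and $Z$, the $L^1$ and Kolmogorov distances between their laws are
\[
d_1(W,Z)=\int_{-\infty}^\infty|\pr(W\le z)-\pr(Z\le z)|\,dz,\qquad d_K(W,Z)=\sup_z|\pr(W\le z)-\pr(Z\le z)| .
\]
Throughout, $Z$ is standard normal with distribution function $\Phi$, and $[n]=\{1,\ldots,n\}$.

Following \cite{JP83}, a vector $X=(X_1,\ldots,X_n)$ is \textit{negatively associated} if
\[
\Cov\big(f(X_i,i\in A),\,g(X_j,j\in B)\big)\le 0
\]
whenever $A,B\subset[n]$ are disjoint and $f,g$ are bounded and coordinatewise nondecreasing. An infinite family has the property if its finite subfamilies do. Adapting the method developed in \cite{GW16} for positive association, Wiroonsri proved the following.

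\begin{theorem}[\cite{Wi17}]\label{old}
If $\xi_1,\ldots,\xi_m$ are negatively associated with mean zero, $|\xi_i|\le B$, and $W=\sum_i\xi_i$ has variance one, then
\[
d_1(W,Z)\le 5B+5.2\sum_{i\ne j}|\Cov(\xi_i,\xi_j)| .
\]
\end{theorem}

This bound uses no structure on the index set, but it is informative only when the covariances are negligible in total. To apply it to a random field one first groups the variables into blocks. For a bounded stationary field with exponentially decaying covariance and positive limiting variance, summed over a cube of side $n$ in $\mathbb{Z}^d$, this gives the rate $n^{-d/(2d+2)}$. Independent variables have the rate $n^{-d/2}$.

The central limit theorem for stationary negatively associated sequences is due to Newman \cite{Ne84}. Rates close to the independent one were obtained by the Stein--Tikhomirov method \cite{St72,Ti80}, in \cite{Bi88,Bu95} for positive association and in \cite{CW09} for negative association. These results allow unbounded variables, but they assume exponential decay on a lattice and lose logarithmic factors. The exact rate is known under hypotheses of other kinds, such as local dependence \cite{CS04}, weakly dependent functions of independent variables \cite{Ji16,Ji26}, or a specific model \cite{GP26}.

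We ask how small the entries of the covariance matrix must be for negative association to imply the Berry--Esseen theorem. Our assumptions on the mean zero, negatively associated vector $X$ are
\begin{equation}\label{hyp}
|X_i|\le 1,\qquad \sigma^2:=\Var\Big(\sum_{i=1}^nX_i\Big)\ge\kappa n,\qquad \max_{i\in[n]}\sum_{j\ne i}|\Cov(X_i,X_j)|^p\le M ,
\end{equation}
and we write $W=\sigma^{-1}\sum_iX_i$. The main results are as follows.

\begin{theorem}\label{main}
Let $0<p<1$, $\kappa,M,\varepsilon>0$ and $s\ge2$, and put
\[
\delta_n=\begin{cases}n^{-1/2}&\mbox{if } p<2/3,\\ n^{1-1/p+\varepsilon}&\mbox{if } 2/3\le p<1.\end{cases}
\]
There is a constant $C=C(p,\kappa,M,\varepsilon,s)$ such that every negatively associated mean zero vector satisfying \eqref{hyp} obeys
\[
|\pr(W\le z)-\Phi(z)|\le\frac{C\delta_n}{(1+|z|)^s}\qquad\mbox{for all } z\in\mathbb{R}.
\]
In particular $d_K(W,Z)\le C\delta_n$ and $d_1(W,Z)\le 2C\delta_n$.
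\end{theorem}

\begin{theorem}\label{sharp}
For each $2/3\le p\le1$ there are $\kappa,M,c>0$ and, for infinitely many $n$, a negatively associated mean zero vector in $\{-1,1\}^n$ satisfying \eqref{hyp} with
\[
\min\{d_1(W,Z),d_K(W,Z)\}\ge c\Big(\frac{\log n}{n}\Big)^{1/p-1}.
\]
\end{theorem}

Thus \eqref{hyp} implies the rate $n^{-1/2}$ for $p<2/3$ and not for $2/3\le p\le 1$. At $p=1$ it does not even imply a normal limit.

Under \eqref{hyp} the graph of significant covariances may be an expander. Then there are no nearly independent blocks, and two steps in the graph may cover all of $[n]$, so neither blocking nor expansion over nested neighborhoods is available. We replace them by the next theorem, which needs no assumption on the covariances. For a multi-index $\alpha$, let $\partial^\alpha$ be the corresponding partial derivative.

\begin{theorem}\label{poly}
For each $r\ge1$ there is $C_r$ such that, for every negatively associated mean zero vector $X\in[-1,1]^n$, every polynomial $P$ of degree at most $r$ and every $t\ge2+\log n$,
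\[
\pr\Big(|P(X)-\e P(X)|>t^{C_r}\Big(\sum_{\alpha\ne0}\big(\e\,\partial^\alpha P(X)\big)^2\Big)^{1/2}\Big)\le e^{-t}.
\]
\end{theorem}

For independent variables, inequalities in terms of expected derivatives are found in \cite{KV00,AW15}. Concentration of Lipschitz functions was proved in \cite{PP14,GV18} under other forms of negative dependence.

\begin{remark}
{\rm The sign of the dependence enters the proof of Theorem \ref{main} in a second way. The weak covariances that we discard contribute a \emph{positive} measure to Stein's identity. We therefore only bound $\e h(W)$ from below, for nonnegative bumps $h$, and never need to show that this measure is spread out. Both $\{w>z\}$ and $\{w<z\}$ can be filled with such bumps, so lower bounds suffice.

As in the application to random fields in \cite{Wi17}, the variables are bounded and the variance is linear. We do not remove these assumptions, and for $p\ge2/3$ we determine the exponent of the rate but not its logarithmic corrections.}
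\end{remark}

Section \ref{proofs} contains the proofs of these three theorems. Section \ref{app} treats second order stationary random fields.

\section{Proofs of main theorems}\label{proofs}

We use the following facts from \cite{JP83}. Negative association passes to subvectors, to $-X$, to unions of independent negatively associated families, and to nondecreasing functions of disjoint subvectors. If such functions $F_k$ are nonnegative, then $\e\prod F_k\le\prod\e F_k$. Hence Hoeffding's inequality holds for mean zero components bounded by one:
\begin{equation}\label{hoef}
\pr\Big(\Big|\sum_j\lambda_jX_j\Big|>y\Big(\sum_j\lambda_j^2\Big)^{1/2}\Big)\le2e^{-y^2/2}\qquad(\lambda_j\ge0,\ y>0).
\end{equation}

In the first three lemmas, $X$ is any negatively associated mean zero vector with at most $N$ components, each bounded by one. Put $c_{ij}=-\Cov(X_i,X_j)\ge0$ for $i\ne j$, and $L=2+\log N$. The letter $C$ denotes constants depending only on fixed parameters, such as degrees of polynomials.

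For a random variable $U$ and a number $b\ge0$ we write $U\prec b$ if, for some $C$,
\[
\pr(|U|>t^Cb)\le e^{-t}\qquad\mbox{for all }t\ge L .
\]
For deterministic $U$ this means $|U|\le L^Cb$. The relation is preserved by sums and products. If it holds uniformly for $N^{C}$ variables, then it holds for them simultaneously, as one sees on replacing $t$ by a multiple of $t$. Integrating the tail shows that $U\prec b$ implies $(\e U^2)^{1/2}\prec b$. With $t=L^2$ the exceptional probability is smaller than any power of $N$.

\begin{lemma}\label{couple}
For each $i$ there is a measure $\pi_i$ on pairs of vectors $x\le y$, with both marginals bounded above by the law of $(X_j)_{j\ne i}$, such that
\[
\e[X_iG(X)]=-\int\big(G(y)-G(x)\big)\,d\pi_i(x,y)
\]
for every bounded measurable $G$ not depending on the $i$th coordinate. In particular $\int(y_j-x_j)\,d\pi_i=c_{ij}$.
\end{lemma}

\proof The measures $\mu^\pm=\e[X_i^\pm{\bf 1}((X_j)_{j\ne i}\in\cdot)]$ have equal mass. For nondecreasing $G$ we have $\int G\,d\mu^+-\int G\,d\mu^-=\Cov(X_i,G)\le0$. By Strassen's theorem \cite{Str65}, two measures so ordered have a coupling supported on $\{x\le y\}$. \bbox

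For a polynomial $P$ define
\[
b_\alpha(P)^2=\sum_{\beta\ge\alpha}\e\big(\partial^\beta P(X)\big)^2,\qquad b_*(P)^2=\sum_{\beta\ne0}\e\big(\partial^\beta P(X)\big)^2 .
\]
We write $b_j$ for $b_{e_j}$, where $e_j$ is the $j$th unit vector, so that $b_j(P)=b_0(\partial_jP)$. If $P$ has degree at most $r$, then
\begin{equation}\label{bsum}
\sum_jb_{\alpha+e_j}^2\le r\,b_\alpha^2\qquad\mbox{and}\qquad b_*^2\le\sum_jb_j^2\le r\,b_*^2 .
\end{equation}
The next proof approximates $P$ by many increasing functions of disjoint sets of variables. Making a function monotone by adding a linear form is a device of Newman \cite{Ne84}, and random partitions are familiar from decoupling.

\begin{lemma}\label{conc}
Let $P$ have degree at most $r$.
\begin{itemize}
\item[(a)] For each $t\ge L$ there is a compact set $\Omega$ with $\pr(X\notin\Omega)\le e^{-t}$ such that
\[
|P(y)-P(x)|\le t^C\sum_jb_j(P)(y_j-x_j)\qquad\mbox{for all } x\le y \mbox{ in }\Omega .
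\]
\item[(b)] $P(X)-\e P(X)\prec b_*(P)$.
\end{itemize}
\end{lemma}

\proof We use induction on $r$, the case of constants being trivial. Part (b) in lower degree gives $\partial^\alpha P(X)\prec b_\alpha$ for $\alpha\ne0$. By \eqref{hoef} and \eqref{bsum}, also $\sum_jb_{\alpha+e_j}X_j\prec b_\alpha$. Let $\Omega$ be the subset of the cube where these quantities are at most $t^Cb_\alpha$ in absolute value for all $\alpha\neq 0$. If $x\le y$ lie in $\Omega$, then $z=y-x$ is nonnegative and $\sum_jb_{\alpha+e_j}z_j\le2t^Cb_\alpha$. Taylor's formula gives
\[
|P(y)-P(x)|\le t^C\sum_{k=1}^r\sum_{j_1,\ldots,j_k}b_{e_{j_1}+\cdots+e_{j_k}}z_{j_1}\cdots z_{j_k}.
\]
Summing successively over $j_k,\ldots,j_2$ proves (a) in degree $r$.

For (b) we may assume $b_*=b_*(P)>0$. Fix $t\ge L$ and color the indices independently and uniformly with $k=\lceil3t\rceil$ colors. For a color $l$, let $\epsilon_i=k$ if $i$ has color $l$ and $\epsilon_i=0$ otherwise. Obtain $P_l$ from $P$ by multiplying each monomial by the product of $\epsilon_i$ over its distinct variables. Then $P_l$ involves only variables of color $l$, and
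\[
P_l=\sum_I\prod_{i\in I}(\epsilon_i-1)\,\Delta_IP,\qquad\mbox{where }\ \Delta_iP=P-P|_{x_i=0},\quad \Delta_I=\prod_{i\in I}\Delta_i .
\]
The products over $I$ are orthogonal under the random coloring. By Taylor's formula, $|\partial^\alpha\Delta_IP(x)|$ is bounded on the cube by the sum of $|\partial^\beta P(x)|$ over those $\beta\ge\alpha$ whose support is the union of $I$ and the support of $\alpha$. Each $\beta$ arises from boundedly many pairs $(\alpha,I)$. Writing $\e'$ for the average over colorings, we get
\begin{equation}\label{color}
\e'\big(P_l(x)-P(x)\big)^2\le Ck^rV(x),\qquad \e'\,b_*(P_l)^2\le Ck^rb_*^2,
\end{equation}
where $V(x)=\sum_{\beta\ne0}(\partial^\beta P(x))^2$. By the first paragraph, $V(X)\prec b_*^2$.

Let $\mu$ be a median of $P(X)$, let $T=t^{C'}b_*$ with $C'$ large, and put
\[
H=\{x:P(x)>\mu+3T,\ V(x)\le t^Cb_*^2\},\qquad E=\{x:\max_l|P_l(x)-P(x)|\le T/2\}.
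\]
By \eqref{color} and Markov's inequality, some coloring satisfies
\[
\pr(X\notin E)\le\tfrac1{10},\qquad \pr(X\in H\setminus E)\le\tfrac12\pr(X\in H),\qquad \max_lb_*(P_l)\le t^Cb_* .
\]
Fix it, and let $F_l(x)=P_l(x)+t^C\sum_jb_j(P_l)x_j$. By (a) and \eqref{hoef} there is a compact set $\Omega_l$, defined by the coordinates of color $l$, such that $\pr(X\notin\Omega_l)\le e^{-t}/k$ and, on $\Omega_l$, the function $F_l$ is nondecreasing and $|F_l-P_l|\le T/2$.

Let $U_l$ be the increasing set generated by $\{x\in\Omega_l:F_l(x)\ge\mu+2T\}$. It depends only on the coordinates of color $l$. On $U_l\cap\Omega_l\cap E$ we have $P\ge\mu+T$, so
\[
\pr(X\in U_l)\le\tfrac12+\tfrac1{10}+e^{-t}/k\le\tfrac23 .
\]
Also $H\cap E\cap\bigcap_l\Omega_l\subset\bigcap_lU_l$. Negative association now gives $\frac12\pr(X\in H)\le(2/3)^k+e^{-t}\le2e^{-t}$, and therefore $\pr(P(X)>\mu+3T)\le5e^{-t}$. The same argument applies to $-P$. Thus $P(X)-\mu\prec b_*$, and taking expectations yields (b). \bbox

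\noindent{\bf Proof of Theorem \ref{poly}} Lemma \ref{conc}(b) gives $\e(\partial^\alpha P)^2\prec(\e\,\partial^\alpha P)^2+b_*(\partial^\alpha P)^2$. Sum over the $\alpha$ of a given order and use downward induction on the order. This yields
\begin{equation}\label{means}
b_*(P)^2\prec\sum_{\alpha\ne0}(\e\,\partial^\alpha P)^2\qquad\mbox{and}\qquad b_0(P)^2\prec\sum_{\alpha}(\e\,\partial^\alpha P)^2 .
\end{equation}
The first bound and Lemma \ref{conc}(b) prove the theorem. \bbox

\begin{lemma}\label{cov}
For every polynomial $P$ of bounded degree and every $i$,
\[
\e[X_iP(X)]\prec b_i(P)+\sum_{j\ne i}(c_{ij}+N^{-2})\,b_j(P).
\]
\end{lemma}

\proof Let $G=P|_{x_i=0}$. Taylor's formula gives $\e|P-G|\le Cb_i(P)$ and $b_j(G)\le Cb_j(P)$. Apply Lemma \ref{couple} to $G$, and take its set $\Omega$ from Lemma \ref{conc}(a) with $t=4L$. Pairs in $\Omega$ contribute $\prec\sum_jc_{ij}b_j(G)$. The other pairs have measure at most $2N^{-4}$. By the Cauchy--Schwarz inequality they contribute at most $CN^{-2}(\Var\, G)^{1/2}\prec N^{-2}\sum_jb_j(G)$. \bbox

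We now turn to Theorem \ref{main} and assume \eqref{hyp}, so that $\kappa n\le\sigma^2\le n$. Since $c_{ij}\le1$, we have $\sum_jc_{ij}\le M$ and may assume $p\ge1/2$. Put
\[
a=1/p-1\in(0,1],
\]
so that $p<2/3$ means $a>1/2$. We may also assume that $\varepsilon<a$ and, by \eqref{hoef}, that $n$ is large. Unless stated otherwise, $N=n$.

For $1\le D\le n$, write $i\sim j$, and call $i$ and $j$ adjacent at level $D$, if $i=j$ or $c_{ij}>D^{-1/p}$. By \eqref{hyp},
\begin{equation}\label{graph}
\#\{j:j\sim i\}\le CD\qquad\mbox{and}\qquad\sum_{j:\,j\not\sim i}c_{ij}\le MD^{-a}.
\end{equation}
A tuple $(i_1,\ldots,i_m)$ defines a graph on its positions, with $k$ joined to $k'$ when $i_k\sim i_{k'}$. The tuple is \textit{connected} if this graph is. It is \textit{rooted} at $I\subset[n]$ if every component has an entry adjacent to a point of $I$. Root sets will have bounded size. Deleting an entry $j$ from a connected tuple leaves one rooted at $\{j\}$, and deleting it from a tuple rooted at $I$ leaves one rooted at $I\cup\{j\}$.

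A \textit{form} of degree $m$ is a polynomial $\sum\tau(i_1,\ldots,i_m)x_{i_1}\cdots x_{i_m}$ with $|\tau|\le C$. It is connected, or rooted, if $\tau$ is supported on tuples of that kind.

\begin{lemma}\label{forms}
Let $q=\sqrt D$. A rooted form $P$ of degree $m$ satisfies $b_0(P)\prec q^m$ and $P(X)\prec q^m$. A connected form $P$ of degree $m\ge2$ satisfies
\[
\max_jb_j(P)\prec q^{m-1},\qquad P(X)-\e P(X)\prec\sqrt n\,q^{m-1},\qquad \e P(X)\prec nq^{m-2}.
\]
\end{lemma}

\proof Let $P$ be rooted. For $J\subset[m]$ and ${\bf l}\in[n]^J$, let $P_{\bf l}$ be the polynomial obtained by fixing the indices in positions $J$ at ${\bf l}$ and omitting their variables. We claim that
\begin{equation}\label{claim}
\sum_{{\bf l}\in[n]^J}\e P_{\bf l}(X)^2\prec D^m .
\end{equation}
A derivative of $P_{\bf l}$ is a sum of boundedly many $P_{{\bf l}'}$ with ${\bf l}'$ extending ${\bf l}$, and each ${\bf l}'$ is used boundedly often. So \eqref{claim} for all strict supersets of $J$ gives $\sum_{\bf l}b_*(P_{\bf l})^2\prec D^m$. If it also holds for $J$, then $\sum_{\bf l}b_0(P_{\bf l})^2\prec D^m$.

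We prove \eqref{claim} by induction on $m$, the case $m=0$ being trivial, and for fixed $m$ by downward induction on $|J|$. By Lemma \ref{conc}(b) and the preceding remark, $\sum_{\bf l}\Var\, P_{\bf l}\prec D^m$. It remains to bound $\sum_{\bf l}(\e P_{\bf l})^2$. Splitting $\tau$ into $m$ pieces, we may assume that the entry in a fixed position $k$ is adjacent to the root set, so that it takes at most $CD$ values.

If $k\in J$, each of these values contributes $\prec D^{m-1}$ by induction. If $k\notin J$, write $\e P_{\bf l}=\sum_i\e[X_iP_{{\bf l},i}]$, where $i$ is the entry in position $k$. Lemma \ref{cov} and Minkowski's inequality give
\[
\Big(\sum_{\bf l}(\e P_{\bf l})^2\Big)^{1/2}\prec D\max_{i,j}\Big(\sum_{\bf l}b_0(\partial_jP_{{\bf l},i})^2\Big)^{1/2}\prec D\cdot D^{(m-2)/2},
\]
by induction, with $i$ and $j$ added to the roots. This proves \eqref{claim}. Taking $J=\emptyset$ and using Lemma \ref{conc}(b) gives the assertions for rooted forms.

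If $P$ is connected, then $\partial_jP$ is rooted at $\{j\}$, which gives the first bound. The second follows from \eqref{bsum} and Lemma \ref{conc}(b). For the third, write $P=\sum_ix_iP_i$ according to the first index and apply Lemma \ref{cov}, noting that $\partial_jP_i$ is rooted at $\{i,j\}$ and has degree $m-2$. \bbox

Next we bound the cumulants of $W$. Let $H_j$ be the Hermite polynomials orthogonal for the law of $Z$.

\begin{lemma}\label{cum}
For each fixed $r\ge3$, the $r$th cumulant of $W$ is $O(\delta_n)$. Consequently $|\e H_j(W)|\le C\delta_n$ for each fixed $j\ge1$.
\end{lemma}

\proof We use Good's representation \cite{Go75}. Let $X^{(1)},\ldots,X^{(r)}$ be independent copies of $X$, let $\zeta$ be a primitive $r$th root of unity, and put $\tilde X=\sum_k\zeta^kX^{(k)}$. Since $\zeta\tilde X$ has the law of $\tilde X$, homogeneous polynomials in $\tilde X$ of degrees $1,\ldots,r-1$ have mean zero. By additivity of cumulants, the $r$th cumulant of $W$ is
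\begin{equation}\label{good}
\frac1{r\sigma^r}\sum_{{\bf i}\in[n]^r}\e[\tilde X_{i_1}\cdots\tilde X_{i_r}] .
\end{equation}
We apply the earlier lemmas, to real and imaginary parts, with the negatively associated family $(X^{(k)}_i)$. If $P$ is a form in $\tilde X$ of degree less than $r$, then only its derivatives of top order have nonzero mean. So \eqref{means} gives
\begin{equation}\label{count}
b_0(P)^2\prec\mbox{the number of nonzero coefficients of }P .
\end{equation}

For $D<n$, let ${\cal T}_D$ be the set of tuples whose graph at level $D$ has no isolated position. For $D\ge n$, let ${\cal T}_D=[n]^r$. Classify the tuples in ${\cal T}_{2D}\setminus{\cal T}_D$ by the first position that is isolated at level $D$, and by its entry $i$. Their sum becomes a sum of at most $rn$ terms $\e[\tilde X_iP]$, where $P$ is a form of degree $r-1$ involving only indices $j\not\sim i$.

A first derivative of such a $P$ has at most $CDn^{r-3}$ nonzero coefficients. Indeed, two entries of the tuple are fixed, and once $r-3$ more are chosen the last must be adjacent to one of the others at level $2D$. (For $2D\ge n$ the count is trivial.) Lemma \ref{cov}, \eqref{graph} and \eqref{count} yield
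\begin{equation}\label{shell}
\Big|\sum_{{\bf i}\in{\cal T}_{2D}\setminus{\cal T}_D}\e[\tilde X_{i_1}\cdots\tilde X_{i_r}]\Big|\le(2+\log N)^C\,n^{(r-1)/2}D^{1/2-a},
\end{equation}
where $N\ge D$ is any bound on the number of variables in each $\tilde X_iP$.

If $r=3$, tuples in ${\cal T}_{2D}$ are connected, so we may take $N=CD^2$. Also $|{\cal T}_1|\le Cn$. Summing \eqref{shell} over $D=1,2,4,\ldots$ shows that \eqref{good} is $O(\delta_n)$.

If $r\ge4$, take $N=rn$ and $D_0=n^{1/(10r)}$. The sum of \eqref{shell} over $D=D_0,2D_0,\ldots$ is $O(n^{r/2}\delta_n)$. It remains to show that the sum over ${\cal T}_{D_0}$ is $O(n^{(r-1)/2})$.

For $r\ge5$, classify these tuples by their first entry and use Lemma \ref{cov} and \eqref{count} again. With two entries fixed there are at most $CD_0^rn^{(r-2)/2}$ completions, because every component has at least two positions. The sum is therefore $\prec n^{(r+2)/4+1/20}$, which suffices. For $r=4$, the sum differs from $3\e(\sum_{i\sim j}\tilde X_i\tilde X_j)^2$ only through connected tuples, of which there are at most $CnD_0^3$. That expectation is $\prec nD_0$ by \eqref{count}, which also suffices.

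Finally, $\e H_j(W)$ is a polynomial without constant term in the cumulants of order at least three. \bbox

We now test $W$ at every length scale. Fix $\eta\in(0,1)$ such that $2a(1-\eta)>1$ if $a>1/2$, and $a\eta<\varepsilon$ otherwise. To a length $Q\in[1,\sigma]$ attach
\[
\theta=Q/\sigma,\qquad q=Q^{1-\eta},\qquad D=q^2,\qquad u=D^{-a},
\]
and use adjacency at level $D$. Let $Y_i=\sum_{j\sim i}X_j$. For a function $G$ of $X$, let $G^i$ be its value when all coordinates $j\sim i$ are set to zero. Thus $W^i=W-Y_i/\sigma$. Define a positive measure $\nu$ on $\mathbb{R}$ by
\[
\int g\,d\nu=\frac1\sigma\sum_i\int\!\!\int_{W^i(x)}^{W^i(y)}g(w)\,dw\,d\pi_i(x,y).
\]
By Lemma \ref{couple} and \eqref{graph}, with $v=\nu(\mathbb{R})$,
\begin{equation}\label{nu}
\frac1\sigma\sum_i\e[X_if(W^i)]=-\int f'\,d\nu,\qquad v\le Cu,\qquad \e\sum_iX_iY_i=\sigma^2(1+v).
\end{equation}
The measure $\nu$ lives on $|w|\le n/\sigma$, and by \eqref{hoef} its mass outside $[-L,L]$ is smaller than any power of $n$.

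Write $\gamma(g)=\e g(Z)$. Given $h:\mathbb{R}\to[0,1]$ with $\int h(w)\,dw\le3\theta$, let ${\cal G}_h$ consist of the smooth functions $g$ with
\[
|g^{(m)}(w)|\le L^{C_m}\theta^{-m}\big(h(w)+\theta\big)(1+|w|)^{C_m}\qquad\mbox{for all }m\ge0,\ w\in\mathbb{R}.
\]
Bounds for $g\in{\cal G}_h$ may depend on finitely many of the $C_m$. The next lemma iterates Stein's equation, in the spirit of Barbour \cite{Ba86}.

\begin{lemma}\label{large}
Let $n^{1/10}\le Q\le\sigma$. There is a polynomial $\rho$ of bounded degree, with the coefficients of $\rho-1$ at most $C\delta_n+L^Cu$ in absolute value, such that for all $h$ as above and $g\in{\cal G}_h$,
\begin{equation}\label{expand}
\e g(W)-\gamma(\rho g)-\int g\,d\nu\ \prec\ Q^{-\eta/3}\int h\,d\nu+u\big(\theta+\e h(W)\big).
\end{equation}
\end{lemma}

\proof Errors $\prec n^{-2}$ can be ignored, since $n^{-2}\le\theta u$. For $g\in{\cal G}_h$ let
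\[
f(w)=-e^{w^2/2}\int_w^\infty\big(g(x)-\gamma(g)\big)e^{-x^2/2}dx=e^{w^2/2}\int_{-\infty}^w\big(g(x)-\gamma(g)\big)e^{-x^2/2}dx ,
\]
which solves $f'-wf=g-\gamma(g)$. Use the first formula for $w\ge0$ and the second for $w\le0$. Since $\int h\le3\theta$, we obtain
\begin{equation}\label{fbound}
|\gamma(g)|+|f(w)|\le L^C\theta(1+|w|)^C .
\end{equation}
The equation and its derivatives $f^{(m+1)}=wf^{(m)}+mf^{(m-1)}+g^{(m)}$ then show that $f$, and $\theta^{l-1}f^{(l)}$ for each $l\ge1$, belong to ${\cal G}_h$.

Call $F$ a \textit{factor} of degree $m$ if, for some connected form $P$ of degree $m$,
\[
F=\sigma^{-2}(P-\e P)\quad(m=2),\qquad\qquad F=\sigma^{-m}\theta^{2-m}P\quad(m\ge3).
\]
The form $P^i$ is connected and $P-P^i$ is rooted at $\{i\}$. So Lemma \ref{forms} gives
\begin{equation}\label{factor}
F\prec Q^{-\eta m/3},\qquad F^i\prec Q^{-\eta m/3},\qquad b_j(F^i)\prec\sigma^{-1}.
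\end{equation}
Let $\Pi=F_1\cdots F_k$ be a product of factors, possibly empty, and define its degree as the sum of their degrees $m_j$. Stein's equation gives
\begin{equation}\label{step1}
\e[\Pi g(W)]=\e\Pi\cdot\gamma(g)+\e[\Pi f'(W)]-\e[\Pi Wf(W)] .
\end{equation}

Consider ${\cal R}=\sigma^{-1}\sum_i\e[X_i\Pi^if(W^i)]$. Write $F_j^i=F_j-(F_j-F_j^i)$, and expand $f(W-Y_i/\sigma)$ by Taylor's formula to order $r=\lceil30/\eta\rceil$. Since $Y_i/Q\prec n^{-\eta/10}$, the remainder contributes $\prec n^{-2}$. Up to this error,
\[
{\cal R}=\sum_{J\subset[k]}\sum_{l<r}\frac{(-1)^{|J|+l}}{l!}\,\e\Big[\prod_{j\notin J}F_j\cdot\Big\{\sigma^{-1-l}\sum_iX_iY_i^l\prod_{j\in J}(F_j-F_j^i)\Big\}f^{(l)}(W)\Big].
\]
For $J=\emptyset$ and $l=0$, the expression in braces is $W$. For $J=\emptyset$ and $l=1$, it is $1+v$ plus a factor of degree two, by \eqref{nu}. In every other case it is $\theta^{l-1+2|J|}$ times a factor of degree $1+l+\sum_{j\in J}m_j\ge3$, because all the indices involved are connected through $i$. In those cases $\theta^{l-1+2|J|}f^{(l)}\in{\cal G}_h$. Substituting in \eqref{step1}, we obtain, up to an error $\prec n^{-2}$,
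\begin{equation}\label{step2}
\e[\Pi g(W)]=\e\Pi\cdot\gamma(g)-{\cal R}-v\,\e[\Pi f'(W)]+\sum\e[\hat\Pi\,\hat g(W)] .
\end{equation}
The last sum has boundedly many terms. Each $\hat\Pi$ is a product of larger degree than $\Pi$, and each $\hat g\in{\cal G}_h$ is a multiple of some $f^{(l)}$.

We bound the two middle terms of \eqref{step2}. First, $v\,\e[\Pi f'(W)]\prec u(\theta+\e h(W))$. If $\Pi=1$, then $-{\cal R}=\int f'\,d\nu$, which differs from $\int g\,d\nu$ by $\prec\theta u$ because of \eqref{fbound}. If $\Pi$ is not the empty product, use Lemma \ref{couple}. By Lemma \ref{conc}(a), \eqref{fbound} and \eqref{factor}, outside a set of pairs $x\le y$ whose $\pi_i$ measure is smaller than any power of $n$,
\[
\big|\Pi^i(y)f(W^i(y))-\Pi^i(x)f(W^i(x))\big|\le L^C\int_{W^i(x)}^{W^i(y)}\big(Q^{-\eta/3}|f'(w)|+\theta\big)\,dw .
\]
On the exceptional set the left side is at most $n^C$. Hence ${\cal R}\prec Q^{-\eta/3}\int h\,d\nu+\theta u$.

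Start from $\Pi=1$ and apply \eqref{step2} repeatedly. Discard a term once its degree reaches $60/\eta$, when it is $\prec n^{-2}$ by \eqref{factor}. This takes boundedly many steps. It proves \eqref{expand} with $\gamma(\rho g)$ replaced by a linear combination of the numbers $\gamma(\hat g)$, where the $\hat g$ arise from $g$ by iterating maps $g\mapsto f^{(l)}$. The combination does not depend on $g$ or $h$.

For a polynomial $\varphi$, Gaussian integration by parts gives
\[
\gamma(\varphi f^{(l+1)})=\gamma\big((w\varphi-\varphi')f^{(l)}\big)\qquad\mbox{and}\qquad\gamma(\varphi'f)=-\gamma\big((\varphi-\gamma(\varphi))g\big).
\]
So the combination equals $\gamma(\rho g)$ for a polynomial $\rho$ of bounded degree. To bound its coefficients, apply \eqref{expand} with $h=0$ and $g=\theta H_j$. This gives $\gamma(\rho H_j)-\e H_j(W)\prec u$ for each fixed $j\ge0$, and Lemma \ref{cum} completes the proof. \bbox

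Let $\chi$ equal $0$ on $(-\infty,1]$, equal $1$ on $[2,\infty)$, and equal $(1+\exp(\frac1{x-1}-\frac1{2-x}))^{-1}$ in between. For $x\in(1,2)$ at distance $y$ from $\{1,2\}$, we have $|\chi^{(m)}|\le Cy^{-2m}\chi(1-\chi)$ and $\chi(1-\chi)\le e^{2-1/y}$ for $m\ge1$. Hence $|\chi^{(m)}|\le CL^{2m}(\chi(1-\chi)+1/n)$. Fix $z$ with $|z|\le L$, and define
\[
h_\theta(w)=\chi\Big(\frac{w-z}{\theta}\Big)-\chi\Big(\frac{w-z}{2\theta}\Big).
\]
This function takes values in $[0,1]$, is supported on $[z+\theta,z+4\theta]$, and belongs to ${\cal G}_{h_\theta}$. Put
\[
\omega=(1+|z|)^{-s},\qquad\Lambda=\sup_w\,(1+|w|)^s|\pr(W\le w)-\Phi(w)|<\infty .
\]
At short scales we cannot afford powers of $L$, and we use Stein's identity only once.

\begin{lemma}\label{small}
For $1\le Q\le n^{1/10}$,
\[
\e h_\theta(W)-\gamma(h_\theta)\ge-C\omega\big(\theta u+Q^{-\eta/2}\Lambda\big).
\]
\end{lemma}

\proof Write $h=h_\theta$ and $f(w)=\int_{-\infty}^wh$. As $f$ is nondecreasing, $\sum_i\e[X_if(W^i)]\le0$. Let $r\ge4/\eta$ be a fixed even integer, let $P_l=\sum_iX_iY_i^l$, and let $I=[z-CQ\theta,z+CQ\theta]$. Since $|Y_i|/\sigma\le CQ\theta$, Taylor's formula gives
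\begin{equation}\label{onestep}
\e[Wf(W)]\le\sum_{l=1}^{r-1}\frac{(-1)^{l-1}}{l!\,\sigma^{l+1}}\e[P_l\,h^{(l-1)}(W)]+\frac{C}{nQ^{r-1}}\,\e\Big[{\bf 1}(W\in I)\sum_iY_i^r\Big].
\end{equation}
The interval $I$ has length at most one, so $\pr(W\in I)\le C\omega(Q\theta+\Lambda)$.

By \eqref{hoef}, $b_0(Y_i^l)\le Cq^l$ for each fixed $l$. So $\sum_iY_i^r$ has mean at most $Cnq^r$, and $b_j(\sum_iY_i^r)\le Cq^{r+1}$. By Lemma \ref{conc}(b), it exceeds $Cnq^r$ with probability smaller than any power of $n$. The last term of \eqref{onestep} is therefore at most
\begin{equation}\label{rem}
CQ^{-3}\pr(W\in I)+Cn^{-3}.
\end{equation}
By Lemma \ref{forms}, $\sigma^{-l-1}\theta^{1-l}(P_l-\e P_l)\prec q/\sigma$, and $L^Cq/\sigma\le CQ^{-3}$. So replacing each $P_l$ by its mean in \eqref{onestep} also costs at most \eqref{rem}.

After this replacement, the term $l=1$ is $(1+v)\e h(W)$. For $l\ge2$, apply Lemma \ref{cov} to the variables adjacent to $i$, with $N=CD$. It gives $|\e[X_iY_i^l]|\le CQ^{\eta/2}q^{l-1}$, whence $\sigma^{-l-1}|\e P_l|\le CQ^{-\eta/2}\theta^{l-1}$. Integration by parts gives
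\[
|\e h^{(l-1)}(W)|\le|\gamma(H_{l-1}h)|+C\omega\Lambda\int|h^{(l)}|\le C\omega(\theta+\theta^{1-l}\Lambda).
\]
The terms $l\ge2$ thus total at most $C\omega(\theta^2+Q^{-\eta/2}\Lambda)$.

On the left of \eqref{onestep}, $\gamma(wf)=\gamma(h)$ and $0\le f\le 3\theta$, so
\[
|\e[Wf(W)]-\gamma(h)|\le\Lambda\int(1+|w|)^{-s}\big(f(w)+|w|h(w)\big)\,dw\le C\theta\Lambda\le C\omega Q^{-\eta/2}\Lambda .
\]
Collect these bounds, using $\theta\le CQ^{-2}\le Cu$. We find $(1+v)\e h(W)\ge\gamma(h)-C\omega(\theta u+Q^{-\eta/2}\Lambda)$. The lemma follows because $0\le v\le Cu$ and $\gamma(h)\le C\omega\theta$. \bbox

\noindent{\bf Proof of Theorem \ref{main}} Let $|z|\le L$. We first show that, for $n^{1/10}\le Q\le\sigma$,
\begin{equation}\label{bump}
\e h_\theta(W)-\gamma(h_\theta)\ge-C\omega\theta\delta_n-L^C\theta u .
\end{equation}
We may assume $\e h_\theta(W)\le\gamma(h_\theta)\le3\theta$. Apply Lemma \ref{large} with $g=h=h_\theta$. The integral $\int h_\theta\,d\nu$ is nonnegative and enters the lower bound with coefficient $1-L^CQ^{-\eta/3}\ge0$, so it can be dropped. The bound on $\rho-1$ then gives \eqref{bump}.

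Next apply Lemma \ref{large} with $Q=\sigma$ and $h=0$. Take $g(w)=\chi(w-z)$ if $z\ge0$, and $g(w)=\chi(w-z)-1$ if $z<0$. This gives
\begin{equation}\label{top}
|\e\chi(W-z)-\e\chi(Z-z)|\le C\omega\delta_n+L^C\sigma^{-2a(1-\eta)} .
\end{equation}

Let $Q_0\ge1$ be a constant to be chosen, and let $\theta_0$ be the power of $1/2$ with $Q_0\le\sigma\theta_0<2Q_0$. Then
\[
{\bf 1}(w>z)\ge\chi\Big(\frac{w-z}{\theta_0}\Big)=\chi(w-z)+\sum_{\theta=1/2,\,1/4,\,\ldots,\,\theta_0}h_\theta(w),
\]
and the Gaussian expectations of the two sides of the inequality differ by at most $C\omega Q_0/\sigma$.

Now $\theta u=\sigma^{-1}Q^{1-2a(1-\eta)}$. By the choice of $\eta$, the sum of $\theta u$ over all these scales, including $\theta=1$, is at most $C\delta_n$. The part with $Q\ge n^{1/10}$ is smaller than $\delta_n$ by a power of $n$, which absorbs both $L^C$ and $\omega^{-1}$. Adding Lemma \ref{small}, \eqref{bump} and \eqref{top} over the scales, we obtain
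\[
\pr(W>z)-\pr(Z>z)\ge-C\omega\big(Q_0\delta_n+Q_0^{-\eta/2}\Lambda\big),
\]
with $C$ independent of $Q_0$.

The same bound for $-X$ controls $\pr(W<z)$ from below, and so controls $\pr(W>z)$ from above. For $|z|>L$, \eqref{hoef} gives $(1+|z|)^s|\pr(W\le z)-\Phi(z)|\le C/n$. Hence
\[
\Lambda\le CQ_0\delta_n+CQ_0^{-\eta/2}\Lambda .
\]
Choosing $Q_0$ so that $CQ_0^{-\eta/2}\le1/2$ finishes the proof. \bbox

The lower bound uses signs conditioned on their sum, a special case of the exchangeable measures studied in \cite{Pe00}.

\medskip
\noindent{\bf Proof of Theorem \ref{sharp}} Take $m$ independent symmetric signs with sum $S$, and condition on $|S|\le T$. The resulting block is negatively associated. To see this, split it into two parts with sums $S'$ and $S''$. Given these sums, the parts are independent, and each is stochastically increasing in its own sum. Given $S'=x$, the sum $S''$ has its original law conditioned on $[-T-x,T-x]$, which decreases stochastically in $x$. The claim follows because an increasing and a decreasing function of $S'$ have nonpositive covariance.

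For $p=1$, take one block with $m=n$ and $T=\sqrt n$. Then \eqref{hyp} holds with $M=1$, and $W$ converges to a standardized truncated normal.

Let $p<1$ and $a=1/p-1$. For $k\to\infty$, choose integers $m\sim(k\,\pr(|Z|>\sqrt k))^{-1/a}$. Take $k$ independent blocks of length $m$, with $n=km$ and $T=\sqrt n$. Then $k\sim2a\log n$. Put $\epsilon=\pr(|S|>T)$. The normal approximation to binomial tails is valid up to $o(m^{1/6})$ standard deviations \cite[Section VII.6]{Fe68}. So $\epsilon\sim\pr(|Z|>\sqrt k)$ and $k\epsilon\sim m^{-a}$.

Let $U$ and $V$ have the laws of $S$ given $|S|\le T$ and given $|S|>T$, respectively. By \eqref{hoef}, $\pr(|V|>xT)\le C\sqrt k\,e^{-(x^2-1)k/2}$ for $x>1$, so $|V|/T\to1$ in $L^2$. Thus
\[
m-\e U^2=\frac{\epsilon}{1-\epsilon}(\e V^2-m)\sim\epsilon n .
\]
Two signs in the same block therefore have covariance asymptotic to $-\epsilon n/m^2\sim-m^{-1/p}$. Also $\sigma^2=n(1-(1+o(1))k\epsilon)$. Hence \eqref{hyp} holds.

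For $t$ in a bounded set,
\[
\e\cos(tU/\sigma)=\cos^m(t/\sigma)+\frac{\epsilon}{1-\epsilon}\big(\cos^m(t/\sigma)-\e\cos(tV/\sigma)\big),
\]
where $\cos^m(t/\sigma)\to1$ and $\e\cos(tV/\sigma)\to\cos t$. Take logarithms and multiply by $k$. Uniformly on bounded sets,
\begin{equation}\label{cf}
\log\e\cos(tW)=-\frac{t^2}2-m^{-a}\big(\psi(t)+o(1)\big),\qquad\psi(t)=\cos t-1+\frac{t^2}2 .
\end{equation}
Let $g(w)=\int\cos(tw)\lambda(t)\,dt$, where $\lambda$ is a smooth probability density supported on $[1,2]$. As $\psi>0$ there, $|\e g(W)-\e g(Z)|\ge cm^{-a}$. The function $g$ is Lipschitz and of bounded variation, so both distances are at least a constant times $m^{-a}=(k/n)^a$. \bbox

\section{Applications}\label{app}

A field $\{X_{\bf j}:{\bf j}\in\mathbb{Z}^d\}$ is \textit{second order stationary} if $\Cov(X_{\bf i},X_{\bf j})=R({\bf j}-{\bf i})$ for some function $R$. For a finite nonempty set $V\subset\mathbb{Z}^d$, let $W_V$ be the sum of the field over $V$, standardized to have mean zero and variance one. For a negatively associated field with summable $R$, put $A=\sum_{\bf k}R({\bf k})$. Since $R({\bf k})\le0$ for ${\bf k}\ne{\bf 0}$,
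\begin{equation}\label{var}
\Var\Big(\sum_{{\bf j}\in V}X_{\bf j}\Big)\ge A|V| .
\end{equation}
Along growing cubes the variance per site tends to $A$. So $A>0$ is exactly the nondegeneracy condition of \cite{Wi17}.

\begin{theorem}\label{field}
Let $\{X_{\bf j}\}$ be a uniformly bounded, negatively associated, second order stationary field on $\mathbb{Z}^d$ with $A>0$.
\begin{itemize}
\item[(a)] If $\sum_{\bf k}|R({\bf k})|^p<\infty$ for some $p<2/3$, then for all finite nonempty $V$,
\[
d_1(W_V,Z)+d_K(W_V,Z)\le C|V|^{-1/2}.
\]
This applies in particular when $R({\bf k})=O(|{\bf k}|^{-\beta})$ for some $\beta>3d/2$.
\item[(b)] If $R({\bf k})=O(|{\bf k}|^{-\beta})$ with $d<\beta\le3d/2$, then for every $\varepsilon>0$ both distances are at most $C_\varepsilon|V|^{1-\beta/d+\varepsilon}$.
\end{itemize}
\end{theorem}

For cubes of side $n$, part (a) improves the rate $n^{-d/(2d+2)}$ of \cite{Wi17} to $n^{-d/2}$, under polynomial rather than exponential decay. Unlike the constant in \cite{Wi17}, ours is not explicit. The next result shows that neither exponent in Theorem \ref{field} can be improved.

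\begin{theorem}\label{fieldsharp}
For $d\ge1$ and $d<\beta\le3d/2$, there is a uniformly bounded, negatively associated, second order stationary field with $A>0$ and $R({\bf k})=-C_0|{\bf k}|^{-\beta}$ for ${\bf k}\ne{\bf 0}$, such that
\[
\min\{d_1(W_V,Z),d_K(W_V,Z)\}\ge c\Big(\frac{\log|V|}{|V|}\Big)^{\beta/d-1}
\]
along a sequence of cubes $V$ with $|V|\to\infty$. Here $C_0$ and $c$ are positive constants.
\end{theorem}

The field in Theorem \ref{fieldsharp} is not claimed to be strictly stationary.

\medskip
\noindent{\bf Proof of Theorem \ref{field}} After centering and rescaling, the variables indexed by $V$ satisfy \eqref{hyp} with $n=|V|$, by \eqref{var}, and with constants independent of $V$. If $R({\bf k})=O(|{\bf k}|^{-\beta})$, any $p>d/\beta$ may be used. Now apply Theorem \ref{main}. \bbox

The lattice played no role under the summability condition in (a). That statement holds, with the same proof, on any countable group.

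\medskip
\noindent{\bf Proof of Theorem \ref{fieldsharp}} Let $p=d/\beta$ and $a=1/p-1$. In the proof of Theorem \ref{sharp}, take $k$ and $m$ to be $d$th powers, and arrange the $k$ blocks as subcubes of a cube $V_k$. Place these cubes disjointly in $\mathbb{Z}^d$, independently of each other, and put independent symmetric signs at all other sites. The resulting field $\xi$ is negatively associated. Covariances within a block have order $m^{-\beta/d}$, and a block has diameter of order $m^{1/d}$. So for a large constant $C_0$,
\[
r_{\bf ij}:=C_0|{\bf i}-{\bf j}|^{-\beta}+\Cov(\xi_{\bf i},\xi_{\bf j})\ge0\qquad({\bf i}\ne{\bf j}).
\]

For large $K$, diagonal dominance shows that there is a centered Gaussian field $G$ with unit variances and correlations $-\sin(\pi r_{\bf ij}/(2K^2))$. A Gaussian field with nonpositive correlations is negatively associated \cite{JP83}. Hence so is $Y_{\bf j}=K\,\mathrm{sgn}\,G_{\bf j}$, and the arcsine formula gives $\Cov(Y_{\bf i},Y_{\bf j})=-r_{\bf ij}$.

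Let $\xi'$ be the sum of two independent copies of $\xi$, divided by $\sqrt2$, and take $Y$ independent of $\xi$ and $\xi'$. The fields $\xi+Y$ and $\xi'+Y$ are bounded and negatively associated. Both have $R({\bf 0})=1+K^2$ and $R({\bf k})=-C_0|{\bf k}|^{-\beta}$ for ${\bf k}\neq{\bf 0}$, and $A>0$ for large $K$. We show that one of them has the required property.

Let $S$ and $S'$ be their sums over $V_k$, and let $\sigma^2\sim|V_k|$ be the variance of the sum of $\xi$ over $V_k$. For $0<t\le t_0$, with $t_0$ a small constant, the characteristic function of the sum of $Y$ at $t/\sigma$ is real and at least $1/2$. Also $\psi(t)-2\psi(t/\sqrt2)=t^4/48+O(t^6)>0$. By \eqref{cf}, for large $k$,
\[
\e\cos(tS'/\sigma)-\e\cos(tS/\sigma)\ge cm^{-a}\qquad\mbox{for }t_0/2\le t\le t_0 .
\]
Integrate against a smooth probability density supported on this interval. The sums $S$ and $S'$ have the same variance, which is of order $\sigma^2$. We obtain test functions, with bounded Lipschitz constants and bounded variation, whose expectations at the two standardized sums differ by at least $cm^{-a}$. One of these expectations differs from the Gaussian one by at least $cm^{-a}/2$. The same field occurs for infinitely many $k$, and $m^{-a}$ has order $(\log|V_k|/|V_k|)^{\beta/d-1}$. \bbox

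\end{document}
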